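# Two-Sided Bounds on Split Rank with a Fixed Number of Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a rational mixed integer set with $m$ integer variables, and a valid inequality whose violation over the LP relaxation is bounded. We attach to the inequality a geometric *condition number* $\kappa^*$. It measures, on the worst lattice section, how well one split can hold the nearly tight integer points on its two hyperplanes while staying close to the region that is cut off. We prove that the split rank is at least $(\log_2\kappa^*-O(\log (m+1)))/(m+3)$ and at most $C(m)(1+\log_2\kappa^*)\log_2\varphi$, where $\varphi$ is the encoding length and $C(m)$ depends only on $m$. Thus, for fixed $m$ and any number of continuous variables, $\kappa^*$ determines the split rank of each such inequality up to a factor $O(\log\varphi)$. The dependence on $\varphi$ cannot be removed. As an application we answer a question of Dey: the same lattice-free tetrahedron can give intersection cuts of split rank $O(\log\varphi)$ and $\Omega(\varphi)$, depending on the fractional point.

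&nbsp;

Split cuts are the usual yardstick for other cutting planes in mixed integer programming. The *split rank* of an inequality is the number of rounds of split cuts needed to obtain it, and so it measures what is gained by adding the inequality directly. Much of the interest in this number comes from the intersection cuts of Balas [1] for the model

$$x=f+\sum_{i=1}^n r^iy_i,\qquad x\in\mathbb Z^m,\ y\in\mathbb R^n_+, \tag{1}$$

which relaxes $m$ rows of a simplex tableau. Here $m$ is typically small and $n$ is large.

Dey [10] bounded the split rank of such cuts from below, using the arrangement of the integer points at which they are tight. He closed with two problems. The first asks whether the split rank is a function of the (restricted) lattice-free set alone. The second asks for a general bound that is flexible and also detects infinite rank. It is now known which inequalities have infinite rank [2, 8]. To our knowledge, however, no result estimates the rank of an arbitrary given inequality from both sides when it is finite.

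We give such an estimate for every fixed $m$. It holds for any valid inequality of any rational mixed integer set, provided that the violation is bounded over the LP relaxation. This proviso is automatic for intersection cuts and for nonempty mixed integer sets. Let $\rho$ be the split rank, $\varphi$ the encoding length, and $\kappa^*\in[1,\infty]$ the condition number of Definition 4. Then

$$\frac{\log\kappa^*-O(\log(m+1))}{m+3}\ \le\ \rho\ \le\ C(m)\,(1+\log\kappa^*)\log\varphi . \tag{2}$$

All logarithms are to base 2. The definition of $\kappa^*$ involves no closures, only one section and one split at a time. So, for fixed $m$, any split rank much larger than $\log\varphi$ is explained by a single section on which no single split works well.

For fixed $m$, (2) gives the bound requested in Dey's second problem, together with a converse. It also answers the first problem. Up to a factor $O(\log\varphi)$, the columns of (1) matter only through the lattice-free set that they span. In contrast, moving $f$ inside that set can change the rank exponentially, already for $m=3$.

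Section 1 fixes notation and reviews earlier bounds. Section 2 defines $\kappa^*$, proves (2), and applies it to intersection cuts. Section 3 discusses what remains open.

## 1 Split Rank: Definitions and Earlier Bounds

Let $P\subseteq\mathbb R^m\times\mathbb R^n$ be a rational polyhedron with points $(x,y)$, where $x$ is required to be integer. An *integer function* is an affine function $b(x)$ with integer coefficients and integer constant term.

**Definition 1 (Split closure)** *A split cut for $P$ is an inequality that, for some integer function $b$, holds at all points of $P$ with $b(x)\le0$ or $b(x)\ge1$. The split closure of $P$ consists of the points of $P$ that satisfy all split cuts. Put $P^0=P$, and let $P^{r+1}$ be the split closure of $P^r$.*

We write the inequality under study as $c(x,y)\le0$, with $c$ rational and affine. We assume throughout that it is valid for $P\cap(\mathbb Z^m\times\mathbb R^n)$ and that $c$ is bounded above on $P$. The encoding length of $P$ and $c$ is $\varphi\ge2$.

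**Definition 2 (Split rank)** *The split rank $\rho$ is the least $r$ such that $c\le0$ on $P^r$. It is infinite if there is no such $r$.*

Cook, Kannan and Schrijver [7] gave the first inequality of infinite rank, and Li and Richard [14] extended their example to higher dimensions. The closures nevertheless converge to the mixed integer hull (Owen and Mehrotra [15], Del Pia and Weismantel [9]). Dey and Louveaux [11] determined which facets of (1) have finite rank when $m=2$. Basu, Cornuéjols and Margot [2] characterized finite rank for intersection cuts by their 2-hyperplane property, and Del Pia [8] treated general polyhedra. Conforti, Del Pia, Di Summa and Faenza [5] characterized the integral polyhedra whose relaxations have unbounded split rank. They also proved a lower bound $\Omega(\log H)$ for a tetrahedron of height $H$.

Bhardwaj and Narayanan [3] recently showed that the split rank of a pure integer polyhedron in fixed dimension is polynomial in $\varphi$; see also their sequel, listed with [3]. A bound in terms of $\varphi$ does not distinguish between inequalities of the same size. The lower bound of Dey [10] does, but it is bounded by a function of $m$.

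Our proofs borrow several ideas. The lower bound averages tight integer points, as in [10], and follows a geometrically shrinking set of surviving points, as in [2, 5, 7, 14]. The upper bound inducts over the two hyperplanes of a split, in the spirit of [2, 8]. It also sweeps along a flat direction, as Cook, Coullard and Turán [6] do for Chvátal cuts. Proposition 8 is related to the Diophantine rounding of Frank and Tardos [12] and to the parametric geometry of numbers [16].

We use the flatness theorem in the following form. The case of an unbounded polyhedron follows from the compact case by projecting along the span of its recession cone.

**Theorem 3 ([13])** *There is a positive integer $\omega=O(m^2)$ with the following property. Let $\Gamma$ be a translate of a lattice of rank between $1$ and $m$. Let $S\subseteq\operatorname{aff}\Gamma$ be a compact convex set, or a polyhedron that is rational with respect to $\Gamma$. If $S\cap\Gamma=\emptyset$, then some nonconstant affine function $b$ on $\operatorname{aff}\Gamma$ is integer on $\Gamma$ and satisfies $0\le b\le\omega$ on $S$.*

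## 2 Lower and Upper Bounds on Split Rank

The *height* of the inequality above $x\in\mathbb R^m$ is
$$h(x)=\sup\{c(x,y)\mid (x,y)\in P\}\in\mathbb R\cup\{-\infty\}.$$
This is a polyhedral concave function, and $h\le0$ on $\mathbb Z^m$. A *lattice section* is a nonempty affine subspace $W\subseteq\mathbb R^m$ that is spanned by its integer points. An affine function on $W$ that is integer on $W\cap\mathbb Z^m$ extends to an integer function on $\mathbb R^m$.

**Definition 4 (Condition number)** *Let $W$ be a lattice section with $\eta:=\max_Wh>0$, and let $\kappa\ge1$. An integer function $b$ that is nonconstant on $W$ is a $\kappa$-witness for $W$ if*

*(a) $1-\kappa\le b(x)\le\kappa$ for all $x\in W$ with $h(x)\ge0$, and*

*(b) $b(x)\in\{0,1\}$ for all $x\in W\cap\mathbb Z^m$ with $h(x)\ge-\eta/\kappa$.*

*Let $\kappa(W)\in[1,\infty]$ be the infimum of the $\kappa$ for which a witness exists. The condition number $\kappa^*$ is the supremum of $\kappa(W)$ over all such $W$. It is $1$ if there is no such $W$.*

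Both conditions become weaker as $\kappa$ grows. Condition (a) says that the region cut off is not far from the split $0\le b\le1$. Condition (b) says that the nearly tight integer points lie on the boundary of this split.

For a cut $\sum_i\pi_iy_i\ge1$ of (1), with $\pi\ge0$, we take $c=1-\sum_i\pi_iy_i$. Define
$$L=\operatorname{conv}\big(\{f\}\cup\{f+r^i/\pi_i\mid\pi_i>0\}\big)+\operatorname{cone}\{r^i\mid\pi_i=0\}.$$
Then $1-h(x)$ is the gauge of $L-f$ at $x-f$. If $L=\{x\mid\ell_i(x)\ge0\ \forall i\}$ is a polytope with $f$ in its interior, this gives
$$h(x)=\min_i\ \ell_i(x)/\ell_i(f). \tag{3}$$

**Example 5** Let $\delta=2^{-t}$ with $t\ge3$, and let $L\subseteq\mathbb R^3$ be the tetrahedron given by
$$\ell_1=x_1-\delta,\quad\ell_2=x_2-\delta,\quad\ell_3=2-\delta-x_1-x_2-2x_3,\quad\ell_4=x_3+\delta .$$
At every integer point some $\ell_i$ is at most $-\delta$, so $L$ is lattice-free. For $f$ in its interior, take the four columns of (1) that lead from $f$ to the vertices of $L$.

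Let $f=(\frac23,\frac23,0)$ and $W=\{x_3=0\}$, so that $\eta=1$. By (3), the six integer points of $W$ with $x_1,x_2\ge0$ and $x_1+x_2\le2$ have $h\ge-2\delta$. They include three collinear points in each of two independent directions. Hence an affine function with values in $\{0,1\}$ on them is constant on $W$, and $\kappa^*\ge2^{t-1}$. □

The same reasoning gives $\kappa^*=\infty$ for the simplices $\operatorname{conv}\{0,me^1,\dots,me^m\}$, $m\ge2$, of [7, 14].

### 2.1 General Lower Bound

**Theorem 6** *Let $\kappa_0=\max\{\omega,5(m+3)^2\}$. Then $\rho\ge(\log\kappa^*-\log\kappa_0)/(m+3)$. In particular, $\rho=\infty$ if $\kappa^*=\infty$.*

**Proof:** Let $t\ge0$ be an integer with $\kappa^*>\kappa:=\kappa_02^{(m+3)t}$. It suffices to show that $\rho>t$. Choose a lattice section $W$ with $\eta>0$ that has no $\kappa$-witness. Put
$$K=\{x\in W\mid h(x)\ge0\},\qquad X=\{x\in W\cap\mathbb Z^m\mid h(x)\ge-\eta/\kappa\}.$$
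The set $X$ is nonempty, since otherwise Theorem 3 applied to $K$ would give a witness.

We first replace $X$ and $K$ by a few points. Take an affine basis of $X$. At most $2^{m+1}$ affine functions on $\operatorname{aff}X$ are $0/1$-valued on this basis. For each of them that is not $0/1$-valued on $X$, add a point of $X$ that shows this. We obtain $X_0\subseteq X$ with $|X_0|\le m+1+2^{m+1}$, such that $b(X_0)\subseteq\{0,1\}$ implies $b(X)\subseteq\{0,1\}$.

Call an integer function $b$ *critical* if it is nonconstant on $W$ and $b(X_0)\subseteq\{0,1\}$. A critical $b$ satisfies (b), so it violates (a). That is, $|b-\frac12|>\kappa-\frac12$ somewhere on $K$. Write $K$ as a polytope plus a cone with integer generators, and restrict the multipliers of these generators to $[0,2\kappa]$. The resulting polytope $K'$ still contains such a point for every critical $b$.

Choose a simplex of maximum volume in $K'$, relative to its affine hull. Points of $K'$ have barycentric coordinates of absolute value at most $1$ with respect to this simplex. So each critical $b$ has $|b-\frac12|>(\kappa-\frac12)/(m+1)$ at one of its vertices.

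A *lift* of $x$ is a point $(x,y)\in P$ with $c(x,y)=h(x)$. Choose lifts $p^x$ of the points $x\in X_0$, and let $\bar p$ be their average. These lifts belong to every $P^r$. Put $l=m+3$. Let $q^1_0,\dots,q^l_0$ consist of lifts of the vertices of the simplex (repeated if necessary), a lift of a maximizer of $h$ on $W$, and one of the $p^x$. Then
$$\max_ib(q^i_0)-\min_ib(q^i_0)\ \ge\ \frac{\kappa-\frac12}{m+1}-\frac12\ \ge\ \frac\kappa l\qquad\text{for every critical }b. \tag{4}$$
Let $\alpha=2^{-(m+3)}$, write $\bar q_r$ for the average of the $q^i_r$, and define
$$q^i_{r+1}=(1-2\alpha)\bar p+\alpha\bar q_r+\alpha q^i_r. \tag{5}$$

We claim that $q^i_r\in P^r$ for $r\le t$. Assume this for some $r<t$, and let $b$ be an integer function. If $b$ is constant on $W$, then no point of $W$ has $0<b<1$, and there is nothing to check. Otherwise, view (5) as a convex combination of the $p^x$ and the $q^k_r$. The points with $0<b<1$ have total weight at most $2\alpha$. We find a point $z$ of the combination whose weight, multiplied by the distance from $b(z)$ to $[0,1]$, is at least $2\alpha$.

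- If $b$ is not critical, some $p^x$ is at distance at least $1$. Its weight is $(1-2\alpha)/|X_0|\ge2\alpha$.
- If $b$ is critical, then by (4) and (5) the values $b(q^k_r)$ have spread at least $\alpha^r\kappa/l\ge5l$. So some $q^k_r$ is at distance at least $2l$. Its weight is at least $\alpha/l$.

Merge $z$ and all the points with $0<b<1$ into their weighted average. This average lies in $P^r$ and has $b\le0$ or $b\ge1$. Thus $q^i_{r+1}$ is a convex combination of points of $P^r$ that satisfy the disjunction, and the claim follows.

All the initial points have $c+\eta/\kappa\ge0$, and one of the $q^i_0$ has $c=\eta$. By (5),
$$c(\bar q_t)+\eta/\kappa\ \ge\ (2\alpha)^t\eta/l\ >\ \eta/\kappa .$$
So $\bar q_t\in P^t$ violates the inequality. □

**Example 5 (contd.)** For $f=(\frac23,\frac23,0)$, the split rank is at least $t/6-O(1)$. □

### 2.2 General Upper Bound

The natural plan is to split along a witness and treat its two hyperplanes by induction. The difficulty is that these hyperplanes need not define faces of $P$, so a derivation inside one of them need not extend to $P$. We proceed as follows.

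- Step 1: An inequality that holds on a section, and nearly holds with room to tilt around the section, can be derived exactly. The number of rounds is doubly logarithmic in the slopes involved (Proposition 8).
- Step 2: Around a section, the error of an inequality can be halved in $O(\log\varphi)$ rounds (Corollary 10).
- Step 3: After $O(1+\log\kappa^*)$ halvings, both hyperplanes of a witness have enough room for the induction (Theorem 12).

In this subsection, constants in $O(\cdot)$ depend only on $m$. We use the following notation.

- $G_r$ is the set of affine functions $g$ on $\mathbb R^m$ such that $c(x,y)\le g(x)$ on $P^r$. It is convex, is closed under adding nonnegative constants, and grows with $r$. Our goal is $0\in G_r$.
- $B=(b_1,\dots,b_j)$, with $0\le j\le m$, is a list of integer functions such that $W=\{x\mid B(x)=0\}$ is a lattice section of dimension $m-j$. For $u\in\mathbb R^j$ we write $u\cdot B=\sum_iu_ib_i$.
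- $G_r(B,s)$ is the set of $g$ with $g+v\cdot B\in G_r$ for all $v\in[-s,s]^j$. Thus $s>0$ measures the room to tilt around $W$.

We omit the index $r$ when the rounds are counted separately.

Let $N\ge\varphi$ bound the encoding length of the rational data in a statement. An object is *short* if its encoding length is $N^{O(1)}$. We use the following standard facts [17, Chapters 10 and 17]. If a polyhedron is defined by short inequalities, however many, then it, its projections and its integer hull have short generators and short defining inequalities. If it contains a point, or an integer point, then it contains a short one. Our recursions have depth at most $m$, so they change $\log N$ only by a constant factor.

Call $b$ *primitive on $W$* if it maps $W\cap\mathbb Z^m$ onto $\mathbb Z$. An integer function that is nonconstant on $W$ can be written there as $ab'-a'$, with $b'$ primitive and integers $0\le a'<a$. Passing to $b'$ preserves shortness, the bounds $0\le b\le\omega$, and conditions (a) and (b).

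We need two rules. The first is immediate from Definition 1.

**Split rule.** If $b$ is an integer function, $\alpha,\beta\ge0$, and both $g+\alpha b$ and $g+\beta(1-b)$ are in $G_r$, then $g\in G_{r+1}$.

**Lifting rule.** Let $g\in G_r$, and let $g'$ be affine with $\min\{h,g\}\le g'$ on $W$. Suppose that $h$ is finite somewhere on $W$, or that $g'-g$ is constant. Then $g'+u\cdot B\in G_r$ for some $u$, which is short if $g$ and $g'$ are.

To prove the lifting rule, note that $c\le\min\{h,g\}$ on $P^r$. So it suffices to have $\min\{h,g\}\le g'+u\cdot B$ everywhere. If $h$ is finite somewhere on $W$, LP duality gives such a $u$. Otherwise Farkas' lemma gives $u$ with $u\cdot B\ge1$ wherever $h$ is finite, and a large multiple of it works. The admissible $u$ are defined by short inequalities.

**Proposition 7** *Let $g\in G_r(B,s)$, let $b$ be an integer function, and let $0<\lambda\le s$. Suppose that $h$ is finite somewhere on $W$ and that $\min\{h,g\}\le g+e+\lambda b$ on $W$, where $e$ is a constant. Then for some short $k\in\mathbb Z^j$,*
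$$g+\tfrac e2+\tfrac\lambda2(b+k\cdot B)\in G_r(B,s/4).$$

**Proof:** The lifting rule gives $g+e+\lambda b+u\cdot B\in G_r$. Write $u=\lambda k+u'$ with $k$ integer and $\|u'\|_\infty\le\lambda/2$. For $\|v\|_\infty\le s/4$, average this function with $g+(2v-u')\cdot B\in G_r$. □

Put $\varepsilon_0=1/(48\omega)$, and let $|\cdot|$ denote the Euclidean norm.

**Proposition 8** *Suppose that $g+\varepsilon\in G_r(B,s)$ with $0\le\varepsilon\le\varepsilon_0s$, and that $g+u\cdot B\in G_r$. Then $g\in G_{r'}(B,s/2)$, where $r'=r+O(\log\log(4+|u|/s))$.*

**Proof:** The case $j=0$ is trivial. By scaling, assume $s=6$. By increasing $\varepsilon$, assume $\varepsilon=1/(8\omega)$. For $t\ge r$ define the convex sets
$$U_t=\{w\mid g+w\cdot B\in G_t\},\qquad Z_t=\{w\mid g+\varepsilon+w\cdot B\in G_t\}.$$
Then $Z_t$ contains $U_t$ and $[-6,6]^j$. For $k\in\mathbb Z^j$ and $\gamma\ge0$, the split rule with $b=k\cdot B$ gives
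$$w+\gamma k\in U_t\ \text{ and }\ w-\varepsilon k\in Z_t\quad\Longrightarrow\quad w\in U_{t+1}. \tag{6}$$
Taking $k=\pm e^i$, we can change one coordinate at a time. This proves:

> $(*)$ If $Z_t\supseteq z+[-a-1,a+1]^j$ and $U_t$ meets $z+[-a,a]^j$, then $U_{t+j}\supseteq z+[-a,a]^j$.

By $(*)$ with $z=0$ and $a=3$, it suffices to get a vector of norm at most $1$ into $U_t$. We do this by scaling $u$ down repeatedly. So let $u\in U_t$ with $|u|>1$.

For a rational linear subspace $V\subseteq\mathbb R^j$, let $u_V$ be the orthogonal projection of $u$ onto $V$. Let $D(V)$ be the determinant of the lattice $V\cap\mathbb Z^j$, with $D(\{0\})=1$. Then $D(V)^2$ is a positive integer. For $0\le i\le j$ define
$$\mu_i=\min_{\dim V=i}\log\big(D(V)\max\{1,|u_V|\}\big),\qquad \nu_i=\min_{\dim V=i,\ |u_V|\le1}\log D(V),$$
where an empty minimum is $\infty$. We have $\mu_0=\nu_0=0$, $\nu_j=\infty$ and $0\le\mu_i\le\log|u|$. None of these numbers increases when $u$ is scaled down. Put
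$$J=1+\max_{0\le i<j}(\mu_{i+1}-\nu_i)\ \ge1,\qquad\theta=2^{-J}.$$

*Claim: $\theta u\in U_{t+j+1}$.* Let $i$ attain the maximum, and let $V$ attain $\nu_i$. The dual of the lattice $\Gamma=\mathbb Z^j\cap V^\perp$ is the projection of $\mathbb Z^j$ onto $V^\perp$. For a primitive vector $\xi$ of this dual, the space $V'=V+\mathbb R\xi$ has $D(V')=D(V)|\xi|$ and $|u_{V'}|\le1+|u\cdot\xi|/|\xi|$. Hence every nonzero dual vector satisfies
$$|\xi|+|u\cdot\xi|\ \ge\ 2^{\mu_{i+1}-\nu_i}=2^{J-1}.$$
Put $\gamma_0=2^{J-2}/\omega$. It follows that the set
$$\gamma_0^{-1}\{\beta(u-u_V)+e\mid 1\le\beta\le2,\ e\in V^\perp,\ |e|\le1\}$$
has width at least $2\omega$ along every nonzero dual vector. By Theorem 3 it contains some $k\in\Gamma$. Solving for $u$, we get
$$u=v+\gamma k,\qquad |v|\le2,\qquad\gamma\ge\gamma_0/2=\varepsilon/\theta .$$
By (6), $v+\varepsilon k\in U_{t+1}$. By convexity, $v+\theta\gamma k=\theta u+(1-\theta)v\in U_{t+1}$. Since $\theta\le\frac12$ and $Z_t$ contains $u$ and $[-6,6]^j$, it contains $\theta u+[-3,3]^j$. Now $(*)$ with $a=2$ proves the claim.

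It remains to count the replacements $u\to\theta u$. Let $i\ge1$ now be the least index with $\nu_i>2\mu_i$. For $l<i$ we have $\mu_{l+1}\le J+\nu_l\le J+2\mu_l$, so $\mu_i\le2^jJ$. Let $V$ attain $\mu_i$. There are two cases.

- If $|\theta u_V|>1$, then $\mu_i$ drops by at least $J\ge\max\{1,2^{-j}\mu_i\}$.
- If $|\theta u_V|\le1$, then the new $\nu_i$ is at most the old $\mu_i$. So it is at most $\log|u|$, and it is less than half of the old $\nu_i$.

A nonzero $\nu_i$ is at least $\frac12$. Therefore each case occurs $O(\log\log(4+|u|))$ times for each $i$. □

**Proposition 9** *For each $d\le m$ there is a rational constant $a_d\in(0,\varepsilon_0]$, depending only on $m$ and $d$, with the following property. If $\dim W=d$, $g\in G_r(B,s)$, and $h\le g-s$ on $W\cap\mathbb Z^m$, then $g-a_ds\in G_{r+O(\log N)}$.*

**Proof:** We use induction on $d$. By Proposition 8, it suffices to derive $g-a_ds+u\cdot B$ for some short $u$.

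Put $F=\min\{h,g\}-g\le0$. If $F\le-s/4$ on $W$, the lifting rule finishes the proof. This covers $d=0$, with $a_0=\varepsilon_0$. Otherwise choose $x^0\in W$ with $F(x^0)>-s/4$. The polyhedron $R=\{x\in W\mid F(x)\ge-s/2\}$ has no integer point. By Theorem 3, there is a short $b$, primitive on $W$, with $0\le b\le\omega$ on $R$. With $\lambda=s/(4\omega)$ we have
$$F\le\lambda\min\{b,\ \omega-b\}\quad\text{on }W. \tag{7}$$
Indeed, suppose that $b(x)<0$ and $F(x)$ is finite. On the segment from $x^0$ to $x$, the function $F$ falls by at least $s/4$ by the time $b$ reaches $0$, while $b$ falls by at most $\omega$. Concavity gives $F(x)\le\lambda b(x)$. The case $b(x)>\omega$ is symmetric, and the remaining cases are trivial.

By Proposition 7, after adding an integer combination of $B$ to $b$, we have $g+\lambda_0b\in G_r$ with $\lambda_0=\lambda/2$. Put $\lambda_{k+1}=a_{d-1}\lambda_k/4$. We show in turn that
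$$g+\lambda_k(b-k)\in G\qquad(k=0,1,\dots,\omega+1), \tag{8}$$
using $O(\log N)$ rounds for each $k$.

Assume (8) for some $k\le\omega$. Convex combinations with the functions $g+v\cdot B$ give $g+\tau(b-k)\in G(B,s/2)$ for $0\le\tau\le\lambda_k/2$. Therefore
$$g_k:=g+\tfrac{\lambda_k}4(b-k)\ \in\ G\big((B,b-k),\lambda_k/4\big).$$
On the integer points of $W\cap\{b=k\}$ we have $h\le g_k-\lambda_k/4$. So the induction hypothesis gives $g_k-\lambda_{k+1}\in G$. The function $g'=g+\lambda_{k+1}(b-k-1)$ satisfies
$$g'+\big(\tfrac{\lambda_k}4-\lambda_{k+1}\big)(b-k)=g_k-\lambda_{k+1},\qquad g'+\lambda_{k+1}\big(1-(b-k)\big)=g .$$
The split rule now gives (8) for $k+1$.

Let $\lambda'=\lambda_{\omega+1}\le\lambda$. By (7), $F\le0$ and the lifting rule, $g+\lambda'(\omega-b)+u\cdot B\in G_r$ for some short $u$. Averaging with (8) for $k=\omega+1$ gives $g-\lambda'/2+(u/2)\cdot B\in G$. Take $a_d=\min\{\varepsilon_0,\lambda'/(2s)\}$. □

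**Corollary 10** *Suppose that $g+\varepsilon\in G_r(B,s)$ with $0<\varepsilon\le\varepsilon_0s$, and that $h\le g$ on $W\cap\mathbb Z^m$. Then for every integer $t\ge1$ we have $g+2^{-t}\varepsilon\in G_{r'}(B,s/2)$, where $r'=r+O(t\log(N+t))$.*

**Proof:** Suppose that $g+\varepsilon'\in G(B,s/2)$ with $0<\varepsilon'\le\varepsilon$. Apply Proposition 9 to $g+\varepsilon'$, with $\varepsilon'$ in place of $s$. It gives $g+(1-a_d)\varepsilon'\in G$. Proposition 8, together with the original hypothesis on $g+\varepsilon$, then puts this function in $G(B,s/2)$. Repeat $O(t)$ times. □

The last ingredient converts a witness into linear bounds on $h$.

**Proposition 11** *Suppose that $\eta=\max_Wh>0$ and $\kappa(W)<\infty$. Then there are a short integer $\kappa\le2\kappa(W)$ and a short $\kappa$-witness $b$ that is primitive on $W$. If $\Delta(x)$ is the distance from $b(x)$ to $[0,1]$, then*
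$$h\le2\eta-\frac{\eta}{2\kappa}\Delta\ \text{ on }W,\qquad h\le-\frac{\eta}{8\kappa^2}\Delta\ \text{ on }W\cap\mathbb Z^m. \tag{9}$$

**Proof:** On its domain, $h$ is a minimum of short affine functions. So at an integer point it is either $0$ or at most $-2^{-N^{O(1)}}$. Every witness is nonconstant on $W$, bounded on $\{x\in W\mid h\ge0\}$, and $0/1$-valued on the integer points of $W$ with $h=0$. These conditions are short linear constraints on its coefficients. Here nonconstancy is expressed as $b(x^1)-b(x^2)\ge1$ for two suitable short integer points of $W$. So the constraints have a short integer solution, and this solution is a witness for some short parameter.

Hence $\kappa=\lfloor\kappa(W)\rfloor+1$ is short. For this $\kappa$, conditions (a) and (b) are again short linear constraints. So there is a short witness, which we may take to be primitive.

Let $x^0$ maximize $h$ on $W$. Where $h\ge0$ we have $\Delta\le\kappa$, and the first bound in (9) is clear. If $-\infty<h(x)<0$, then $h\ge0$ at $x^0+\frac{\eta}{\eta-h(x)}(x-x^0)$. By (a),
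$$\frac{\eta}{\eta-h(x)}\big(\Delta(x)-\kappa\big)\le2\kappa,$$
which implies the first bound.

At an integer point, the second bound follows from the first if $\Delta\ge8\kappa$. It follows from (b) if $1\le\Delta<8\kappa$, and from $h\le0$ if $\Delta=0$. □

**Theorem 12** *There is a constant $C(m)$, depending only on $m$, such that $\rho\le C(m)(1+\log\kappa^*)\log\varphi$.*

**Proof:** Assume $\kappa^*<\infty$. We prove the following statement by induction on $\dim W$.

> If $g=0$ on $W$, and $g+\varepsilon\in G_r(B,s)$ with $0<\varepsilon\le\varepsilon_0s/16$, then $g\in G_{r'}(B,s/2)$ with $r'=r+O((1+\log\kappa^*)\log N)$.

The theorem is the case in which $B$ is empty, $g=0$, $r=0$, $\varepsilon=\max\{1,\sup h\}$ and $s=16\varepsilon/\varepsilon_0$.

By Proposition 8, it suffices to derive $g+u\cdot B$ for some short $u$. Let $\eta=\sup_Wh$. If $\eta\le0$, the lifting rule does this. This covers $\dim W=0$.

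Now let $\eta>0$, and put $\eta'=\min\{\eta,\varepsilon\}$, which is short. After $O(\log N)$ rounds we have
$$g+\eta'\in G(B,s/2). \tag{10}$$
This is immediate if $\eta'=\varepsilon$. Otherwise it follows from the lifting rule and Proposition 8.

Take $\kappa$, $b$ and $\Delta$ from Proposition 11, and put $\lambda=\eta'/(8\kappa^2)$. Combine the first bound in (9), with weight $\eta'/(4\kappa\eta)$, and the constant bound $\eta'$, with the remaining weight. Using also the second bound in (9), we obtain
$$\min\{h,\eta'\}\le2\eta'-\lambda\Delta\ \text{ on }W,\qquad h\le-\lambda\Delta\ \text{ on }W\cap\mathbb Z^m. \tag{11}$$
Note that $-\Delta\le\min\{0,b,1-b\}$. Apply Proposition 7 to (10) with $e=\eta'$, once for $b$ and once for $1-b$. It gives short integer functions
$$b^0=b+k^0\cdot B,\qquad b^1=1-b+k^1\cdot B$$
such that $g+\frac32\eta'+\frac\lambda2b^i\in G(B,s/8)$ for $i=0,1$.

We have $\frac32\eta'\le\varepsilon_0s/8$. Also $h\le g+\frac\lambda2b^i$ on $W\cap\mathbb Z^m$, by (11). So Corollary 10 applies to these two functions, as well as to (10). Put $\varepsilon'=\varepsilon_0\lambda/64$. Since $\eta'/\varepsilon'=O(\kappa^2)$, after $O((1+\log\kappa)\log N)$ rounds we have
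$$g+\varepsilon'\in G(B,s/16),\qquad g+\tfrac\lambda2b^i+\varepsilon'\in G(B,s/16)\quad(i=0,1).$$

Let $g^i=g+\frac\lambda4b^i$. By convexity, $g^i+\varepsilon'\in G((B,b^i),\lambda/4)$. Moreover, $g^i$ vanishes on the lattice section $W\cap\{b^i=0\}$. The induction hypothesis gives
$$g^0,\ g^1\in G(B,\lambda/8). \tag{12}$$

The functions $b^0$ and $1-b^1$ agree on $W$ but may differ elsewhere. We use the room in (12) to pass to a common split. Put
$$k=\big\lfloor\tfrac12(k^0-k^1)\big\rfloor,\qquad b^*=b+k\cdot B,\qquad u=\tfrac\lambda8(k^0+k^1),\qquad v=\tfrac\lambda4\big(k-\tfrac12(k^0-k^1)\big).$$
Then $\|v\|_\infty\le\lambda/8$, and
$$g+u\cdot B+\tfrac\lambda4b^*=g^0+v\cdot B,\qquad g+u\cdot B+\tfrac\lambda4(1-b^*)=g^1-v\cdot B .$$
By (12) and the split rule, $g+u\cdot B\in G$, as required. □

### 2.3 Intersection Cuts

The condition number depends only on the height function $h$. Theorems 6 and 12 therefore give the following comparison.

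**Corollary 13** *Suppose that two inequalities, over rational polyhedra with the same $m$ integer variables, have the same height function, bounded above. Then their split ranks satisfy $\rho\le C'(m)(1+\rho')\log\varphi$, where $\varphi$ is the encoding length of the first system.*

For fixed $m$, an extended LP formulation in the sense of Bodur, Dash and Günlük [4] can thus lower the rank by at most a factor $O(\log\varphi)$, whatever its size. For (1), the pair $(L,f)$ determines the rank up to the same factor. The set $L$ alone does not.

**Example 5 (contd.)** Keep $L$ and take $f=(\frac12,\frac12,\frac14)$. Now all $\ell_i(f)$ are at most $\frac12$. By (3), $h\le-2\delta$ at every integer point. At integer points with $x_3\notin\{0,1\}$ we even have $h<-1$: use $\ell_4$ if $x_3\le-1$, and use $\ell_1+\ell_2+\ell_3<-2$ if $x_3\ge2$.

Let $W$ be a lattice section with $\eta>0$. Note that $\eta\le1$ and $L\subseteq[-1,2]^3$.

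- If $x_3$ is nonconstant on $W$, then $x_3$ is a $2$-witness.
- Otherwise $W\subseteq\{x_3=0\}$, so $\eta<4\delta$. Condition (b) is then vacuous for $\kappa=2$, and one of $x_1,x_2$ is a $2$-witness.

Hence $\kappa^*\le2$. As $\varphi=\Theta(t)$, Theorem 12 gives rank $O(\log t)$. For the earlier choice of $f$, the rank was at least $t/6-O(1)$.

In both cases there are four columns and $f$ lies in the interior of $L$. So the only restricted lattice-free set in the sense of [10] is $L$ itself. The split rank is therefore not a function of that set. □

The method of [10] keeps at most $m+1$ columns of (1). If more columns are kept, still bounded in terms of $m$, little is lost.

**Corollary 14** *Consider a valid cut $\sum_i\pi_iy_i\ge1$ for (1), with $\pi\ge0$ and rational data. Let $\rho'$ be the largest split rank obtained by keeping at most $m2^{m+3}$ columns. Then $\rho\le C'(m)(1+\rho')\log\varphi$.*

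**Proof:** The proof of Theorem 6 takes place in the convex hull of at most $2^{m+3}$ lifts. Each lift can be chosen as a basic optimal solution of a linear program with $m$ equations, so it uses at most $m$ columns. Thus the bound of Theorem 6 holds for $\rho'$. Now apply Theorem 12. □

Finally, we show that no upper bound in terms of $m$ and $\kappa^*$ alone is possible.

**Example 15** Let $p<q$ be consecutive Fibonacci numbers. In (1) take
$$f=(0,1/q),\qquad r^1=-r^2=(1,p/q),\qquad r^3=(0,1),$$
and consider the cut $4(y_1+y_2+y_3)\ge1$. Every feasible point has $y_1+y_2+y_3\ge\frac12$, so $h\le-1$ on $\mathbb Z^2$. Since $L\subseteq[-1,1]^2$, a coordinate function is always a $2$-witness. Hence $\kappa^*\le2$.

Written in the variables $y$, every valid inequality in "$\ge$" form has nonnegative coefficients. So each $P^r$ is closed under increasing $y$. Suppose that $y=(a,a,a)$ lies in $P^r$. Then $x=(0,\sigma)$ with $\sigma=a+1/q$, and we assume $\sigma\le1$. Let $b=b_0+b_1x_1+b_2x_2$ be an integer function with $0<b(x)<1$, so that $b_2\ne0$.

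- If $|b_2|\ge\sigma^{-1/3}$, then increasing $y_3$ by at most $\sigma^{1/3}$ makes $b$ integer.
- Otherwise $0<|b_2|<q$. The partial quotients of $p/q$ are at most $2$, so $|b_1+b_2p/q|\ge1/(4|b_2|)$. Then increasing $y_1$ or $y_2$ by at most $4b_2^2\sigma\le4\sigma^{1/3}$ makes $b=b_0$.

Therefore $(a',a',a')\in P^{r+1}$ for $a'=a+4\sigma^{1/3}$. Starting from $a=0$, we get $\sigma\le5^{3/2}q^{-1/3^r}$ after $r$ rounds. The cut is violated as long as $a<\frac1{12}$. So its rank is $\Omega(\log\log q)=\Omega(\log\varphi)$. □

## 3 Discussion

For fixed $m$, the bounds (2) identify the geometric cause of a large split rank. On some lattice section, every split either misses a nearly tight integer point or fails, by a large factor, to hold the region that is cut off. Infinite rank is the limiting case of this obstruction. In its absence, $O(\log\varphi)$ rounds suffice.

Two limitations remain. First, Theorem 6 and Example 15 show that both $\log\kappa^*$ and $\log\varphi$ must appear in an upper bound, but not that they must be multiplied. We do not know whether $\rho=O(\log\kappa^*+\log\varphi)$ for fixed $m$.

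Second, the constant $C(m)$ that results from Proposition 9 is very large. So (2) says little when $m$ grows, and it does not imply the lower bound of [10] for mixing inequalities. An estimate that is also sharp in $m$ would have to combine the condition number with the combinatorial structure of the tight integer points.

## References

[1] E. Balas. Intersection cuts – a new type of cutting planes for integer programming. *Oper. Res.*, 19:19–39, 1971.

[2] A. Basu, G. Cornuéjols, and F. Margot. Intersection cuts with infinite split rank. *Math. Oper. Res.*, 37:21–40, 2012.

[3] A. Bhardwaj and V. Narayanan. Split cuts in fixed integer dimensions. arXiv:2611.02169, 2026. See also: A polynomial bound on split rank. arXiv:2611.16231, 2026.

[4] M. Bodur, S. Dash, and O. Günlük. Cutting planes from extended LP formulations. *Math. Programming*, 161:159–192, 2017.

[5] M. Conforti, A. Del Pia, M. Di Summa, and Y. Faenza. Reverse split rank. *Math. Programming*, 154:273–303, 2015.

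[6] W. Cook, C. R. Coullard, and Gy. Turán. On the complexity of cutting-plane proofs. *Discrete Appl. Math.*, 18:25–38, 1987.

[7] W. Cook, R. Kannan, and A. Schrijver. Chvátal closures for mixed integer programming problems. *Math. Programming*, 47:155–174, 1990.

[8] A. Del Pia. On the rank of disjunctive cuts. *Math. Oper. Res.*, 37:372–378, 2012.

[9] A. Del Pia and R. Weismantel. On convergence in mixed integer programming. *Math. Programming*, 135:397–412, 2012.

[10] S. S. Dey. A note on the split rank of intersection cuts. CORE Discussion Paper 2008/56, 2008.

[11] S. S. Dey and Q. Louveaux. Split rank of triangle and quadrilateral inequalities. *Math. Oper. Res.*, 36:432–461, 2011.

[12] A. Frank and É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 7:49–65, 1987.

[13] R. Kannan and L. Lovász. Covering minima and lattice-point-free convex bodies. *Ann. of Math.*, 128:577–602, 1988.

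[14] Y. Li and J.-P. P. Richard. Cook, Kannan and Schrijver's example revisited. *Discrete Optimization*, 5:724–734, 2008.

[15] J. H. Owen and S. Mehrotra. A disjunctive cutting plane procedure for general mixed-integer linear programs. *Math. Programming*, 89:437–448, 2001.

[16] W. M. Schmidt and L. Summerer. Parametric geometry of numbers and applications. *Acta Arith.*, 140:67–91, 2009.

[17] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.
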